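# ON THE NUMBER OF ACTIVE SETS ALONG A SEARCH LINE FOR DOUBLE OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Damped Newton methods for set-valued saddle point problems evaluate a discrete obstacle problem along a line of right-hand sides. We ask how many breakpoints the solution can have on such a line. For a discrete Laplacian with $n$ unknowns and one obstacle, there are at most $2n$. We show that a second obstacle destroys this bound. For the standard finite difference Laplacian on a $d$-dimensional cube and any two finite obstacles, the maximum over all lines is of order $n^2$ for $d=1$, at least $\exp(cn/\log n)$ for $d=2$, and $\exp(\Theta(n))$ for $d\ge3$. In the last two cases, only two entries of the right-hand side have to vary. The planar bound carries over to the dual functional of a discretized Cahn–Hilliard equation. For Stieltjes matrices whose graph is a tree or, more generally, outerplanar, the worst case is $n^{\Theta(\log n)}$.

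## 1. INTRODUCTION

We study the solution path of the parametrized obstacle problem

$$(1.1)\qquad u(t)\in\mathbb R^n:\qquad F(u(t))\ni y+tv,\qquad F=A+\partial I_K,$$

where $A$ is symmetric positive definite (s.p.d.) and $I_K$ is the indicator functional of a box $K=\{a\le u\le b\}$. Such paths occur in the nonsmooth Newton method of Gräser and Kornhuber [8] for the saddle point problem $F(u)+B^Tw\ni f$, $Bu-Cw=g$. That method minimizes a convex functional $h$ with gradient

$$(1.2)\qquad \nabla h(w)=-BF^{-1}(f-B^Tw)+Cw+g.$$

Evaluating $h$ on a search line $w+t\,\delta w$ amounts to solving (1.1) with $y=f-B^Tw$ and $v=-B^T\delta w$. In the Cahn–Hilliard computations of [8], these evaluations caused most of the work when the initial iterate was poor.

It is shown in [8] that $\mathbb R^n$ splits into at most $3^n$ parallelepipeds, one for each configuration of active constraints, on which $F^{-1}$ is affine. One might therefore replace repeated obstacle solves by following $u(t)$ from one parallelepiped to the next. This leads to our question: *how many of the parallelepipeds can a line cross?* We denote by $N(A,K)$ the largest number of breakpoints of $u(t)$, taken over all $y$ and $v$.

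For general s.p.d. matrices, this number can be exponential [6]. Exponential paths are also known for support vector machines [7], for the Lasso [13], and for network flows with piecewise quadratic costs [11]. In these examples the matrix or the network is designed for the purpose. In obstacle problems, $A$ is given by the discretization and is typically a Stieltjes matrix, i.e., it is s.p.d. with nonpositive off-diagonal entries. The comparison principle then allows at most $2n$ breakpoints if $v\ge0$ or if there is only one obstacle. Linear bounds for suitably chosen directions are the basis of strongly polynomial pivoting methods (cf., e.g., [14]). The regularization path of the weighted fused Lasso, a tridiagonal problem with variable obstacles, has quadratic worst-case complexity [1]. The role of the sparsity graph for the complexity of a single box-constrained program is studied in [5]. We are not aware of a previous superpolynomial lower bound on $N(A,K)$ for any family of Stieltjes matrices.

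We obtain such bounds for the model problem itself. Let $L_d$ be the $(2d+1)$-point Laplacian on the grid $\{1,\dots,M\}^d$, with diagonal entries $2d$, and let $n=M^d$. For every bounded box, e.g., $K=[-1,1]^n$, and all large $n$, we prove

$$(1.3)\qquad N(L_1,K)=\Theta(n^2),\qquad N(L_2,K)\ge e^{cn/\log n},\qquad N(L_d,K)\ge e^{cn}\quad(d\ge3),$$

where $c>0$ depends only on $d$. As $N(A,K)<3^n$, the last exponent is optimal up to a constant factor. For $d=2$, a factor $\log n$ in the exponent remains open.

The lower bounds for $d\ge2$ rest on symmetry breaking. In a network with odd symmetry, the solution vanishes at the fixed nodes of the symmetry. After an obstacle has been raised slightly, the value at such a node records whether this obstacle is active. This small signal can drive a second network, and the numbers of oscillations then multiply. Multiplying oscillations by composition is familiar from neural networks [17], and carrying a quantity together with its negative is the idea of Gremban's double cover [9]. In the plane, each of our composition steps needs a cycle around the network built so far, so that plain repetition gives only $\exp(c\sqrt n)$. We get beyond this by attaching to the cycles networks that were themselves obtained by composition.

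Section 2 fixes the notation and collects some elementary tools. Section 3 treats one space dimension and outerplanar graphs. The composition step is the subject of Section 4. In Section 5 we embed the resulting networks into grids and obtain the main results, Theorems 5.1 and 5.2. Section 6 returns to the line search. It covers the Cahn–Hilliard problem and shows that, for Stieltjes matrices, a single random shift makes the expected number of breakpoints on a bounded segment linear in $n$.

## 2. Solution paths

2.1. **Assumptions and comparison principle.** Indices are called nodes, and entries of the right-hand side are called loads. The graph of $A$ joins $p\ne q$ if $A_{pq}\ne0$. The first of the following conditions is assumed throughout.

(A1) $A$ is s.p.d., and $K$ is a product of closed intervals $J_p$ with endpoints $-\infty\le a_p<b_p\le\infty$.

(A2) $A_{pq}\le0$ for $p\neq q$.

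With $\Pi_p$ denoting the projection onto $J_p$, the inclusion $F(u)\ni y$ reads

$$(2.1)\qquad u_p=\Pi_p(z_p),\qquad z_p=z_p(u)=\frac1{A_{pp}}\Big(y_p-\sum_{q\ne p}A_{pq}u_q\Big).$$

A node is *inactive* if $a_p<z_p<b_p$, *strictly active* if $z_p\notin J_p$, and *free* if $J_p=\mathbb R$. The *configuration* of $u$ records which nodes are at the lower obstacle and which are at the upper one. If the value at a node is *prescribed*, then (2.1) is dropped at this node. The solution remains unique.

**Lemma 2.1.** *Assume (A2), and let the values at some nodes be prescribed.*

(i) *The solution $u$ is continuous and nondecreasing in the loads, the prescribed values, and the finite obstacles. It is positively homogeneous in these data taken together.*

(ii) *If $\tilde u\ge u$ at the prescribed nodes and $\tilde u_p\ge\Pi_p(z_p(\tilde u))$ at all others, then $\tilde u\ge u$.*

(iii) *Let $u\le\tilde u$ both satisfy (2.1) at a free node $p$, with the same load. If $u_q<\tilde u_q$ at a neighbor $q$ of $p$, then $u_p<\tilde u_p$.*

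*Proof.* As $A$ is a nonsingular M-matrix, there is a vector $\omega>0$ with $A\omega>0$ [2, Chapter 6]. The fixed point map in (2.1) is thus a contraction in the norm $\max_p|u_p|/\omega_p$. It is also continuous, monotone, and homogeneous in $u$ and the data. Iterating it gives (i) and (ii). Assertion (iii) is immediate from (2.1). □

2.2. **Generic lines.** The loads that lead to a given configuration form a convex polyhedral *cell*. It is an invertible affine image of a box in the variables $z_p$. On this cell, $F^{-1}$ is affine, and its linear part $G_I$ is the inverse of the principal submatrix of $A$ on the inactive set $I$, extended by zeros [8, Section 4.1]. A line meets each cell in an interval, so that $N(A,K)<3^n$.

We call a line *generic* if it is parallel to no facet of a cell and meets no face of codimension two. Generic lines are dense.

**Lemma 2.2.** *On a generic line, the breakpoints are the points where the configuration changes. At each of them, exactly one node changes, and the derivative of $\langle u(t),v\rangle$ jumps.*

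*Suppose that an arbitrary line has $k$ breakpoints, or that its nodes pass between being inactive and strictly active $k$ times in total. Then all nearby generic lines have at least $k$ breakpoints.*

*Proof.* A facet separates two cells with inactive sets $I$ and $I\cup\{p\}$. Its normal is the $p$-th column $\nu$ of $G_{I\cup\{p\}}$, and block elimination gives $G_{I\cup\{p\}}-G_I=\nu\nu^T/\nu_p$. Hence the derivative of $\langle u(t),v\rangle$ jumps by $\pm\langle\nu,v\rangle^2/\nu_p\ne0$.

The second assertion follows because being inactive, being strictly active, and not being affine on a given interval all persist under small perturbations. □

2.3. **Auxiliary obstacles.** Our examples use one obstacle per node, placed at various heights. By the next lemma, any bounded box can imitate them.

**Lemma 2.3.** *Let $K$ be bounded. Let $\tilde u(t)$ be a continuous path on a compact interval that vanishes outside a set $V$ of nodes. Assume that it satisfies (2.1) at each $p\in V$ with a load $\tilde y_p(t)$ and with $J_p$ replaced by*

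$$\mathbb R,\qquad[\psi_p(t),\infty),\qquad\text{or}\qquad(-\infty,\psi_p(t)],$$

*where $\tilde y_p$ and $\psi_p$ are affine. Then there are $\varepsilon>0$, an affine path $r(t)$, and vectors $y,v$ such that $u=r+\varepsilon\tilde u$ solves (1.1) on this interval. The nodes of $V$ that are inactive, or strictly active, for $\tilde u$ are so for $u$. If all $\psi_p$ are constant, then $r$ is constant, and $v$ equals $\varepsilon\tilde y'$ on $V$ and zero elsewhere.*

*Proof.* In the three cases, set $r_p=(a_p+b_p)/2$, $r_p=a_p-\varepsilon\psi_p$, and $r_p=b_p-\varepsilon\psi_p$, respectively. Outside $V$, set $r_p=a_p$. For small $\varepsilon$ we have $u\in K$, and a node of $V$ touches an obstacle exactly when $\tilde u_p=\psi_p$.

Take the load $Ar+\varepsilon\tilde y$ on $V$ and $Ar-1$ elsewhere. The residual on $V$ is $\varepsilon(\tilde y-A\tilde u)$. Outside $V$ it is $-1-\varepsilon(A\tilde u)_p$, which is negative for small $\varepsilon$, as required at the lower obstacle. □

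## 3. Polynomial and quasi-polynomial bounds

3.1. **One space dimension.** We first recall the two linear bounds under (A2). If $v\ge0$, then $u(t)$ is nondecreasing. If there is no upper obstacle, then the $\Pi_p$ are convex, and Lemma 2.1(ii) shows that each $u_p(t)$ is convex. In both cases, every node changes at most twice.

With two obstacles, linear growth fails already for $L_1$. The following result is close to the bounds for the fused Lasso in [1].

**Theorem 3.1.** *If $A$ is tridiagonal, then $N(A,K)\le4n(n+1)$. If $K$ is bounded and $n\ge2$, then $N(L_1,K)\ge(\lfloor n/2\rfloor-1)^2$.*

*Proof.* For the upper bound, it suffices to consider a generic line. The node that changes at a breakpoint $t^*$ is inactive on one side of $t^*$. Let $S$ be the maximal run of consecutive inactive nodes containing it on that side. There, $u|_S$ coincides with an affine function $\hat u(t)$ that is determined by $S$ and the obstacle values taken at the neighbors of $S$. The point $t^*$ is an endpoint of the interval $\{t\mid a<\hat u(t)<b\text{ on }S\}$. There are $n(n+1)/2$ runs, at most four choices of neighboring values, and two endpoints.

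For the lower bound, let $k=\lfloor n/2\rfloor$ and $V=\{1,\dots,2k\}$. We take zero loads and the constraints

$$u_p\ge-\frac{p^2}{4k}\quad(p\le k),\qquad u_p\le p(t-j)\quad(p=k+j,\ j\text{ odd}),\qquad u_p\ge p(j-t)\quad(p=k+j,\ j\text{ even}),$$

where $1\le j\le k$. Consider $t=i-\frac12$ with $1\le i\le k$, and let $P=k+i$. For $k<p<P$, all values in $[-p/2,p/2]$ are admissible. We apply Lemma 2.1 on $\{1,\dots,P\}$, regarding $u_P$ as prescribed.

If $i$ is even, then $u_P\ge P/2$. Comparison with the linear function gives $u_p\ge p/2$, so the nodes $1,\dots,k$ are inactive.

If $i$ is odd, then $u_P\le-P/2$. The concave function $-p^2/(4k)\ge-p/2$ is admissible for $p<P$ and is therefore an upper bound for $u$. It coincides with $u$ for $p\le k$, so the nodes $1,\dots,k-1$ are strictly active.

Thus $k-1$ nodes change $k-1$ times each, and Lemmas 2.3 and 2.2 apply. □

3.2. **Outerplanar graphs.** A graph is outerplanar if its nodes can be placed on a circle so that its edges are noncrossing chords. Trees are examples. For a set $S$ of nodes, $\partial S$ denotes the set of its neighbors outside $S$.

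We use three known facts.

(F1) A sequence over $k$ symbols without immediate repetitions and without a subsequence $\alpha\beta\alpha\beta$, $\alpha\ne\beta$, has length at most $2k-1$ [16, Chapter 1].

(F2) A family of more than $(n+1)^k$ subsets of an $n$-element set shatters some $k+1$ elements, i.e., it cuts out all subsets of them [15].

(F3) In an outerplanar graph with nonnegative node weights, at most three nodes can be deleted so that the rest splits into two nonadjacent parts, each with at most $2/3$ of the total weight. This holds for all graphs of treewidth at most two [4, Section 7.6].

The next lemma concerns a fixed load. Shattering was used in a similar way for distances in planar graphs in [12].

**Lemma 3.1.** *Assume (A2), let the graph of $A$ be outerplanar, and let $|\partial S|\le18$. For a fixed load and arbitrary prescribed values on $\partial S$, the solution on $S$ has at most $(n+1)^{70}$ configurations.*

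*Proof.* Let $u,u'$ be two solutions with associated values $z,z'$, where we put $z=u$ and $z'=u'$ on $\partial S$. Every connected component $W$ of $\{z>z'\}$ meets $\partial S$. Otherwise, we would have $u\le u'$ on $\partial W$, hence on $W$ by Lemma 2.1(i), and thus $z\le z'$ on $W$. The same holds for $\{z<z'\}$.

There are therefore at most 18 such components in total. Being disjoint and connected, no two of them interlace on the circle. By (F1), $z-z'$ cannot alternate in sign on 36 nodes.

If the sets $\{p\in S\mid z_p\le a_p\}$ shattered 36 nodes, then two solutions selecting the odd-numbered and the even-numbered ones would produce such an alternation. By (F2), there are at most $(n+1)^{35}$ of these sets. The upper obstacle is treated in the same way. □

The resulting order of growth is the one found by Gusfield [10] and Carstensen [3] for parametric shortest paths.

**Theorem 3.2.** *There are constants $c_1,c_2>0$ with the following properties. If (A2) holds, $n\ge2$, and the graph of $A$ is outerplanar, then $N(A,K)\le n^{c_2\log n}$. For infinitely many $n$, there are a Stieltjes matrix $A$ whose graph is a tree and a box $K$ such that $N(A,K)\ge n^{c_1\log n}$.*

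*Proof.* Fix a line. Let $\Phi(S)$ be the number of configurations on $S$ that occur for some $t$ and some prescribed values on $\partial S$, with $\Phi(\emptyset)=1$. Cells are convex, so each configuration occurs for an interval of parameters $t$.

Starting from the set of all nodes, we split recursively by (F3), putting unit weights alternately on $S$ and on $\partial S$. Each step divides $S$ into two sets $S_1,S_2$ and at most three further nodes. It replaces the boundary size $k$ by at most $k+3$ and $\frac23k+3$, respectively. Hence all boundaries have at most 18 nodes, and the sets are empty after $O(\log n)$ steps.

A configuration on $S$ restricts to configurations on $S_1$ and $S_2$ whose intervals intersect. To count such pairs, shrink the intervals to compact ones without losing an intersection. In each intersecting pair, one interval then contains the left endpoint of the other. Lemma 3.1 yields

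$$\Phi(S)\le27(n+1)^{70}\big(\Phi(S_1)+\Phi(S_2)\big),$$

and the upper bound follows.

For the lower bound, we construct problems on trees with a free node $r$ such that $u_r(t)$ changes sign at least $Q$ times. This forces $Q-1$ breakpoints. We begin with $n=Q=1$. Given such a problem, we add a copy with negated loads and intervals, in which $\bar r$ corresponds to $r$. We also add two free nodes $p,o$ and leaves $i=0,\dots,n-1$ with $J_i=[2i,2i+1]$, and impose

$$u_i=\Pi_i(u_p),\qquad(n+1)u_p=\sum_iu_i+\mu u_r+\varepsilon u_o,\qquad u_o=(n+\tfrac12)u_p+\mu u_{\bar r}-n(n-1)-\tfrac14.$$

Finally, we add $\varepsilon u_p$ and $\varepsilon u_o$ to the loads at $r$ and $\bar r$, respectively.

Let $\varepsilon=0$. For large $\mu$, the value $u_p$ traverses $[0,2n]$ at least $Q$ times. Since $u_{\bar r}=-u_r$, we have

$$u_o=\sum_i(\Pi_i(u_p)-2i)-\tfrac12u_p-\tfrac14.$$

This alternates between $-\frac14$ and $\frac14$ at $u_p=0,1,\dots,2n$. Hence $u_o$ changes sign at least $2nQ$ times.

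For $\varepsilon=0$, the system matrix is block triangular with Stieltjes diagonal blocks and nonpositive off-diagonal entries. It is therefore a nonsingular M-matrix, and it remains one for small $\varepsilon>0$. By the contraction argument of Lemma 2.1, the sign changes persist. As the graph is a tree, multiplying the rows by positive numbers makes the matrix symmetric, hence a Stieltjes matrix, without changing the solution.

We have passed from $(n,Q)$ to $(3n+2,2nQ)$. After $j$ steps, $n=2\cdot3^j-1$ and $Q\ge3^{j(j-1)/2}$. □

## 4. Oscillating networks

4.1. **Modules.** Fix $d\ge2$. For a graph $\Gamma$ of maximal degree at most three, let $A_\Gamma$ be $2dI$ minus the adjacency matrix. This matrix satisfies (A1) and (A2). If $\Gamma$ is an induced subgraph of the grid, then $A_\Gamma$ is a principal submatrix of $L_d$.

**Definition 4.1.** *A module consists of such a graph $\Gamma$ together with*

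(M1) *an involutive automorphism $p\mapsto\bar p$;*

(M2) *loads and intervals with $y_{\bar p}=-y_p$ and $J_{\bar p}=-J_p$, each $J_p$ being $\mathbb R$ or a half-line;*

(M3) *two free nodes $e\ne\bar e$ of degree at most two, called ports;*

(M4) *a nonempty set of marked nodes with $J_p=[a_p,\infty)$, each joined to a port by a path whose other nodes are free.*

Let $u(\xi)$ solve (2.1) for $A_\Gamma$ with the prescribed values $u_e=\xi$ and $u_{\bar e}=-\xi$. By uniqueness, it is *odd*, i.e., $u_{\bar p}=-u_p$. We set

$$\gamma(\xi)=\min_{p\text{ marked}}\big(z_p(u(\xi))-a_p\big).$$

If $\gamma>0$, all marked nodes are inactive. If $\gamma<0$, one of them is strictly active. The module has *order* $Q$ if $\gamma$ takes nonzero values of alternating sign at some points $\xi_0<\dots<\xi_Q$. This does not depend on which port is called $e$.

A *basic module* consists of two disjoint paths of the same even length, exchanged by the involution. Their midpoints are the ports, and all loads vanish. Each path has one marked end with the interval $[-1,\infty)$ and one end with the interval $(-\infty,1]$. The other nodes are free. Then $\gamma(0)=1$ and $\gamma(\xi)<0$ for large $|\xi|$, so that the order is 2.

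By a *wire* we mean a path whose new nodes are free and carry no load. If both ports are prolonged by wires of equal length, whose ends become the new ports, then the order is preserved. Indeed, starting from $u(\xi)$, the equation at $e$ determines the value at the next node of the wire, and so on. The value at its end is continuous in $\xi$ and, by uniqueness, injective. It is therefore strictly monotone.

**Proposition 4.1.** *Let $K$ be bounded, and let the node set $V$ of a module of order $Q$ be a subset of the nodes of $A$. Assume that $Au=A_\Gamma u$ on $V$ for all odd $u$, extended by zero. Then there are $y$ and $v$, with only two nonzero entries in $v$, such that the solution of (1.1) has at least $Q$ breakpoints.*

*Proof.* Put $t(\xi)=(A_\Gamma u(\xi)-y)_e$. If we add $t(\xi)$ to the load at $e$ and subtract it at $\bar e$, then $u(\xi)$ satisfies (2.1) at the ports as well. The function $t(\xi)$ is continuous and, by uniqueness, injective. We may therefore use $t$ as the parameter and apply Lemma 2.3.

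For two consecutive points $\xi_{i-1},\xi_i$, some marked node is strictly active at one and inactive at the other. Its value is constant near the first point and different at the second. Hence there is a breakpoint strictly between them. □

4.2. **Composition.** Let $\mathcal M$ and $\mathcal M'$ be modules with ports $e,\bar e$ and $e',\bar e'$, and let $0<k<\ell$. We take a cycle with nodes $c_i$, $i\in\mathbb Z/4\ell\mathbb Z$, and make three connections.

(C1) Join $c_k$ to $e$ and $c_{-k}$ to $\bar e$ by wires of equal length.

(C2) Attach a second copy of the graph of $\mathcal M$ and of these wires to $c_{2\ell+k}$ and $c_{2\ell-k}$.

(C3) Join $c_0$ to $e'$ and $c_{2\ell}$ to $\bar e'$ by wires of equal length.

The resulting graph has an involution that maps $c_i$ to $c_{i+2\ell}$, exchanges the two copies, and agrees with the given involution on $\mathcal M'$.

**Lemma 4.1.** *If $\mathcal M$ and $\mathcal M'$ have orders $Q$ and $Q'$, then this graph and involution carry a module of order $QQ'$ with ports $c_\ell$ and $c_{-\ell}$.*

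*Proof.* The nodes of the cycle are free and carry no load. Let $\Gamma_1$ consist of the arc $c_{-\ell},\dots,c_\ell$, the first copy of $\mathcal M$ with its two wires, and the wire from $c_0$ to $e'$, including $e'$. Denote by $o$ the neighbor of $e'$ in $\Gamma_1$.

*Step 1: the symmetric solution on $\Gamma_1$.* Let $x(\xi)$ be the solution on $\Gamma_1$ with the prescribed values $\pm\xi$ at $c_{\pm\ell}$ and $0$ at $e'$. The involution of $\mathcal M$ extends to a symmetry of $\Gamma_1$ that maps $c_i$ to $c_{-i}$ and fixes the wire from $c_0$ to $e'$. The solution is odd with respect to this second symmetry. In particular, $x_o(\xi)=0$.

Any value $\zeta$ of $x_e$ is attained. To see this, take the solution of $\mathcal M$ with port values $\pm\zeta$ and continue it along the wire to $c_k$. Solve the linear problem between $c_0$, with value $0$, and $c_k$. Then continue from $c_k$ to $c_\ell$ and extend by the symmetry. The value $\xi$ obtained at $c_\ell$ is continuous and injective in $\zeta$, hence strictly monotone. Thus there are $\xi_0<\dots<\xi_Q$ such that the numbers $\gamma_i=\gamma(x_e(\xi_i))$ are nonzero and alternate in sign.

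*Step 2: breaking the second symmetry.* Raise the obstacles at the marked nodes of the first copy by $\eta$, where $0<\eta<\min_i|\gamma_i|$, and call the new solution $\tilde x(\xi)$. If $\gamma_i>0$, then $\tilde x(\xi_i)=x(\xi_i)$.

If $\gamma_i<0$, then $\tilde x(\xi_i)\ge x(\xi_i)$, with strict inequality at a marked node. By (M4) and Lemma 2.1(iii), the strict inequality propagates to a port of $\mathcal M$, from there to $c_0$, and on to $o$.

Hence $\tilde x_o(\xi_i)$ is alternately zero and positive. For small $\theta>0$, the numbers

$$\sigma_i=\tilde x_o(\xi_i)-\theta$$

are nonzero and alternate in sign.

*Step 3: the full network.* The first copy keeps the data of Step 2, and the second copy receives the negated data. We multiply the loads and obstacles of $\mathcal M'$ by $\varepsilon\ge0$, and then add $-\theta$ to the load at $e'$ and $\theta$ to the load at $\bar e'$. The marked nodes of the new network are those of $\mathcal M'$. Conditions (M1)–(M4) hold. Let $u(\xi)$ be the odd solution with the values $\pm\xi$ at $c_{\pm\ell}$.

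First let $\varepsilon=0$ and $u=u(\xi_i)$. Let $\hat u$ be the odd vector that equals $\tilde x(\xi_i)$ on $\Gamma_1$ and vanishes on $\mathcal M'$. It has the same port values as $u$. It satisfies (2.1) at all other nodes except $e'$ and $\bar e'$, where its residuals are $\sigma_i$ and $-\sigma_i$. In particular, $\hat u\ne u$. Monotonicity of the normal cones of the intervals gives

$$0<\langle A_\Gamma(u-\hat u),u-\hat u\rangle\le\sigma_i(u_{e'}-u_{\bar e'})=2\sigma_iu_{e'}.$$

Consequently, the values $u_{e'}(\xi_i)$ are nonzero and alternate in sign.

*Step 4: choice of $\varepsilon$.* Let $\gamma'$ be the function associated with $\mathcal M'$, alternating at $\xi'_0<\dots<\xi'_{Q'}$. By continuity, the values $u_{e'}(\xi_i)$ still alternate for small $\varepsilon>0$, and they satisfy

$$|u_{e'}(\xi_i)|>\varepsilon\max_j|\xi'_j|.$$

By homogeneity, the function associated with the new module is $\varepsilon\gamma'(u_{e'}(\xi)/\varepsilon)$. On each of the $Q$ intervals $(\xi_{i-1},\xi_i)$, the argument of $\gamma'$ passes through all $\xi'_j$ in increasing or decreasing order. This produces at least $Q'$ sign changes on each interval. □

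The proof requires no estimate of the damping along the wires, because the data of $\mathcal M'$ are scaled last. We may therefore choose the lengths as the geometry demands, subject only to the equalities in (C1)–(C3).

**Corollary 4.1.** *For $n=6+20j$, $j\ge0$, there is a Stieltjes matrix $A$ with condition number at most $7$ and a planar graph of maximal degree at most three such that $N(A,K)\ge2^{n/20}$ for every bounded box $K$.*

*Proof.* Take $d=2$, so that the spectrum of $A_\Gamma$ lies in $[1,7]$. Start with the basic module on six nodes. Apply Lemma 4.1 $j$ times, with this basic module as $\mathcal M$, the previous result as $\mathcal M'$, $k=1$, $\ell=2$, and wires of length one. Each step adds 20 nodes and doubles the order. The new cycle can be drawn around the previous graph. The assertion now follows from Proposition 4.1. □

## 5. Discrete Laplacians

5.1. **Three and more dimensions.** For $d\ge3$, each doubling fits into a bounded volume.

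**Theorem 5.1.** *Let $d\ge3$. There is $c=c(d)>0$ such that*

$$N(L_d,K)\ge\exp(cn)$$

*for all large $n=M^d$ and all bounded boxes $K$. The bound is reached with a direction $v$ having two nonzero entries.*

*Proof.* Place congruent subcubes of a fixed size in the grid, numbered so that consecutive ones share a face. We draw a graph from Corollary 4.1, putting the nodes added in the $j$-th step into the $j$-th subcube. Only two edges lead from one subcube to the next, and we pass them through two fixed points of the common face.

This leaves finitely many types of routing problems in a single subcube. Since paths can pass each other for $d\ge3$, all of them are solvable if the fixed size is large enough. The edges thus become internally disjoint lattice paths of length at most some constant $\lambda$.

Now dilate the drawing by a large even constant $\kappa$. It becomes an induced subgraph of $\mathbb Z^d$, and each path has even length at most $\kappa\lambda$. Each path contains a straight piece of length $\kappa$ whose midpoint has distance at least $\kappa/2$ from the rest of the drawing. In the cube of side $\kappa/4$ around this midpoint, U-shaped detours of width two, spaced two apart, can add any even length up to a fixed multiple of $\kappa^2$. For large $\kappa$, we can therefore give all paths the length $\kappa\lambda$, and the subgraph remains induced.

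The uniformly subdivided graph again arises from basic modules by (C1)–(C3). Its order doubles with each subcube, and the number of dilated subcubes that fit into the grid is proportional to $n$. Proposition 4.1 concludes the proof. □

5.2. **Two dimensions.** Let $R\equiv2\pmod4$. We say that a module *has radius* $R$ if its graph is an induced subgraph of $\mathbb Z^2\cap[-R,R]^2$, its involution is $p\mapsto-p$, and its ports are $(\pm R,0)$. The basic module on the six nodes $\{-2,2\}\times\{-1,0,1\}$ has radius 2.

**Lemma 5.1.** *Suppose that there is a module of radius $R$ and order $Q$. Then, for each integer $q\ge1$, there is a module of radius*

$$R'=(2q+1)(R+4q+4)$$

*and order $Q^{2q^2+1}$.*

*Proof.* We call the squares of side four centered at the points of $(4\mathbb Z)^2$ *tiles*. The cycles will run along tile edges, and the wires of (C3) through tile centers.

*Step 1: the cycles.* Put $s=2R+8$, $W=R+q(s+4)$, and $r=2q^2$. For $j=1,\dots,r$, write $j-1=2q\alpha+\beta$ with $0\le\alpha<q$ and $0\le\beta<2q$, and set

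$$W_j=W+4j,\qquad X_j=-W+\beta(s+4),\qquad Y_j=R+\alpha s+4j.$$

All these coordinates are congruent to 2 modulo 4. Hence the following sets are unions of tiles:

$$\begin{aligned}
D_j&=\big([-W_j,W_j]\times[-Y_j,Y_j]\big)\cup\pm\big([-W_j,X_j]\times[Y_j,Y_j+s]\big),\\
U_j&=[X_j,X_j+s]\times[Y_j,Y_j+s],\\
E_j&=D_j\cup U_j\cup(-U_j).
\end{aligned}$$

The set $D_j$ is a rectangle with a step on top and its mirror image under $p\mapsto-p$ below. The square $U_j$ sits next to the upper step. As $j$ grows, these squares fill $q$ rows of $2q$ squares each.

We also put $E_0=[-R,R]^2$ and $D_{r+1}=[-R',R']^2$, noting that $R'=W+4r+4$. All $D_j$ and $E_j$ are symmetric topological discs, and

$$(5.1)\qquad E_{j-1}\subset\operatorname{int}D_j,\qquad j=1,\dots,r+1.$$

Indeed, within a row, $W_j$ and $Y_j$ grow by 4 and $X_j$ grows by $s+4$. At the start of a new row, $W_j$ grows by 4 and $Y_j$ by $s+4$. The cases $j=1$ and $j=r+1$ are read off from the definitions.

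For $j\le r$, the lattice points on the boundary of $D_j$ form an induced cycle of length $4\ell_j$, where

$$\ell_j=W_j+Y_j+s\equiv0\pmod4.$$

We number it so that $c_0$ is the midpoint $o_j$ of the lower side of $U_j$. Then $c_{2\ell_j}=-o_j$. Put $e_j=c_{\ell_j}$.

Since $s/2\equiv2\pmod4$, the points $\pm o_j$ are midpoints of tile edges, and so are $\pm e_j$. The part of the cycle that touches $\pm U_j$ lies within $3s/2$ steps of $\pm o_j$, whereas $\ell_j>2s$. Hence $\pm e_j$ lie on the boundary of $E_j$. Finally, let $e_0=(R,0)$ and $o_{r+1}=(R',0)$.

*Step 2: the copies.* Place the given module in $E_0$, and place a translate of its graph at the center of each $U_j$. From each port of this translate, go two steps outward and then straight down to the lower side of $U_j$. The two wires have equal length and end at $c_{\pm k}$ with $k=R+2<\ell_j$. Their vertical parts keep distance two from the translate and from the vertical sides of $U_j$. Put the image of all this under $p\mapsto-p$ into $-U_j$. This realizes (C1) and (C2).

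*Step 3: the connecting wires.* By (5.1), the tiles between the boundaries of $E_{j-1}$ and $D_j$ form an annulus with connected interior. Any two of them are thus linked by a chain of such tiles in which consecutive ones share an edge. Choose a shortest chain from a tile containing $o_j$ or $-o_j$ to a tile containing $e_{j-1}$ or $-e_{j-1}$.

This chain has no tile in common with its negative. No tile of the annulus is its own negative, and if two different tiles of the chain were negatives of each other, then switching to the negative chain would give a shorter one.

Draw a wire from the initial point through the centers of the tiles to the terminal point, and add the negative of this wire. Except for their first and last two steps, both wires keep distance at least two from the boundary of the annulus. Lattice points on the lines through tile centers are adjacent only along these lines. Therefore no unintended adjacencies arise.

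*Step 4: the order.* The whole drawing is a symmetric induced subgraph of $\mathbb Z^2$. For $j=1,\dots,r$, apply Lemma 4.1 to the $j$-th cycle, with the given module as $\mathcal M$ and the module obtained so far, with ports $\pm e_{j-1}$, as $\mathcal M'$. Each step multiplies the order by $Q$. The last pair of wires only prolongs the ports to $(\pm R',0)$. □

For $1\ll q\ll R$, the logarithm of the order per unit area is roughly halved in Lemma 5.1. On the other hand, the radius can almost be squared. Only about $\log\log n$ applications are therefore needed, and this gives our main result.

**Theorem 5.2.** *There is $c>0$ such that the five-point Laplacian satisfies*

$$N(L_2,K)\ge\exp\Big(\frac{cn}{\log n}\Big)$$

*for all large $n=M^2$ and all bounded boxes $K$. The bound is reached with a direction $v$ having two nonzero entries.*

*Proof.* Define the density of a module of radius $R$ and order $Q$ by $\rho=R^{-2}\log_2Q$. Lemma 5.1 yields a module of density

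$$(5.2)\qquad\rho'\ge\frac\rho2\Big(1+\frac1{2q}\Big)^{-2}\Big(1+\frac{8q}R\Big)^{-2}.$$

Starting from the basic module with $R_0=2$, we apply the lemma repeatedly with $q_k=\lceil2^{-k}R_k\rceil$. As $R_{k+1}\ge2q_kR_k$, we have

$$2^{-(k+1)}R_{k+1}\ge(2^{-k}R_k)^2,\qquad\text{and hence}\qquad2^{-k}R_k\ge2^{2^k}.$$

It follows that $1/q_k\le2^{-2^k}$ and $q_k/R_k\le2^{1-k}$. Both sequences are summable, so that (5.2) gives

$$\rho_k\ge c'2^{-k}\ge\frac{c'}{\log_2R_k}$$

with an absolute constant $c'>0$.

Now let $\bar R=(M-1)/2$ and choose $k$ with $R_k\le\bar R<R_{k+1}$. Apply Lemma 5.1 to the $k$-th module with the largest $q$ for which the new radius is at most $\bar R$. If there is no such $q\ge1$, keep the $k$-th module.

The choice $q=1$ enlarges the radius by a factor of at most 15, and so does increasing $q$ by one. Hence the final radius is at least $\bar R/15$. Since $q<q_k\le2R_k$, the last step reduces the density by a bounded factor only.

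We have found a module that fits into the grid and satisfies $\log Q\ge c''\bar R^2/\log\bar R$. The assertion follows from Proposition 4.1. □

## 6. Consequences for the line search

6.1. **A Cahn–Hilliard problem.** Let the unit square be cut along its diagonals and then refined uniformly. Let $L$ be the stiffness matrix of the Laplacian for linear finite elements on this mesh with $n$ vertices, and let $m$ be the vector of lumped masses. The spatial problems in [8, Section 6.2] have the data

$$(6.1)\qquad A=\varepsilon(L+mm^T),\qquad B=-\operatorname{diag}(m),\qquad C=\tau L,\qquad K=[-1,1]^n,$$

with parameters $\varepsilon,\tau>0$. The rank-one term violates (A2), but it does not affect odd vectors.

**Corollary 6.1.** *There is $c>0$ such that the following holds for the data (6.1) on all sufficiently fine meshes. For any $\varepsilon,\tau>0$ and any $f,g$, there is a line on which the second derivative of $h$ has at least $\exp(cn/\log n)$ jumps.*

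*Proof.* The interior of each of the four initial triangles contains a square grid of vertices, aligned with the legs of the triangle, whose cardinality is proportional to $n$. On this grid, the principal submatrix of $L$ is $L_2$, and $m$ is constant.

Place the module from Theorem 5.2 there. Every odd vector $u$ on it satisfies $m^Tu=0$. Hence Proposition 4.1 applies to $A/\varepsilon$, and multiplying the loads by $\varepsilon$ gives the same path for $A$.

By Lemma 2.2, the derivative of $\langle u(t),v\rangle$ has the asserted number of jumps on a nearby generic line $y+tv$. As $B$ is invertible, we can write $y=f-B^Tw$ and $v=-B^T\delta w$. By (1.2), the derivative of $h(w+t\,\delta w)$ differs from $\langle u(t),v\rangle$ by an affine function. □

Thus, a line search that lists the quadratic pieces of $h$ has no polynomial bound valid for all lines. This does not affect the Armijo rule used in [8], which never lists the pieces. We also do not claim that the lines constructed here are produced by Newton steps in an actual simulation.

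6.2. **Random shifts.** The examples depend on finely tuned loads. For Stieltjes matrices, a single scalar perturbation removes the effect on average.

**Proposition 6.1.** *Assume (A2), and let $m>0$ and $|v|\le\Lambda m$ componentwise. Denote by $N(s)$ the number of breakpoints of $t\mapsto F^{-1}(y+sm+tv)$ in $[0,1]$. Then*

$$\int_{\mathbb R}N(s)\,ds\le2n\Lambda.$$

*In particular, if $s$ is uniformly distributed on an interval of length $\sigma$, then the expected number of breakpoints is at most $2n\Lambda/\sigma$.*

*Proof.* By Lemma 2.1(i), $z_p$ is nondecreasing in the load and grows in $s$ with slope at least $m_p/A_{pp}$. Each finite endpoint of $J_p$ is therefore attained by $z_p$ exactly on a graph $s=\vartheta(t)$.

If $s-s'\ge\Lambda|t-t'|$, then the load at $(s,t)$ dominates the load at $(s',t')$. Hence $\vartheta$ is Lipschitz continuous with constant $\Lambda$, and the area formula gives

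$$\int_{\mathbb R}\#\{t\in[0,1]\mid\vartheta(t)=s\}\,ds=\int_0^1|\vartheta'(t)|\,dt\le\Lambda.$$

Every breakpoint lies on one of these at most $2n$ graphs. □

For a Stieltjes matrix $A$ and $B=-\operatorname{diag}(m)$, this perturbation adds the constant $s$ to $w$, and one can take $\Lambda=\|\delta w\|_\infty$.

**Remark.** *We do not know whether the logarithm in Theorem 5.2 can be removed. In our proof it comes from the second copy in (C2), which costs a factor of two on each level of the recursion. By Corollary 4.1, an upper bound $\exp(o(n))$ could not follow from planarity alone and would have to use the geometry of the grid.*

## References

[1] J. Bento, R. Furmaniak, and S. Ray. On the complexity of the weighted fused Lasso. *IEEE Signal Process. Lett.*, 25(10):1595–1599, 2018.

[2] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

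[3] P.J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[4] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, Cham, 2015.

[5] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. Preprint, arXiv:2609.35595, 2026.

[6] Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming*, 17:335–344, 1979.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3(1):168–195, 2012.

[8] C. Gräser and R. Kornhuber. Nonsmooth Newton methods for set-valued saddle point problems. *SIAM J. Numer. Anal.*, 47(2):1251–1273, 2009.

[9] K.D. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

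[10] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[11] M. Klimm and P. Warode. Parametric computation of minimum-cost flows with piecewise quadratic costs. *Math. Oper. Res.*, 47(1):812–846, 2022.

[12] J. Li and M. Parter. Planar diameter via metric compression. In *Proc. 51st ACM Symposium on Theory of Computing*, pages 152–163, 2019.

[13] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proc. 29th International Conference on Machine Learning*, 2012.

[14] J.-S. Pang and S. Han. Some strongly polynomially solvable convex quadratic programs with bounded variables. *SIAM J. Optim.*, 33(2):899–920, 2023.

[15] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[16] M. Sharir and P.K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, Cambridge, 1995.

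[17] M. Telgarsky. Benefits of depth in neural networks. In *Proc. 29th Conference on Learning Theory*, pages 1517–1539, 2016.
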